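\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{dsfont}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\allowdisplaybreaks
\newcommand{\PP}{\mathds{P}}
\newcommand{\EE}{\mathds{E}}
\newcommand{\DD}{\mathds{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ot}{\overline{\theta}}
\DeclareMathOperator{\kl}{kl}

\title[Lower Bounds for Randomized Empirical Risk Minimizers]{Lower Bounds for
Randomized Empirical Risk Minimizers: Truncation is Optimal, Tempering is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the PAC-Bayesian rates of Catoni and Alquier can be
improved within a model. For any distribution of the excess risk under the
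prior and any margin condition, we find the number of observations that the
best estimator needs, and the number that the best Gibbs posterior needs, up to
numerical constants and a parametric term. The first is attained by restricting
the prior to a small quantile of the empirical risk, and also by an estimator
with no tuning parameter. The second can be much larger: for every margin
exponent $\kappa>1$, there are problems where the rate $N^{-\kappa/(2\kappa-1)}$
is attainable although the Gibbs posterior is inconsistent at all temperatures
simultaneously. Without margin assumption we obtain exact constants. In
particular, the minimax excess risk under Catoni's dimension assumption is
asymptotic to $1.108\ldots\sqrt{d/N}$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper asks how well one can learn when the only complexity assumption is on
the way a prior distribution weights the levels of the risk. We begin by fixing
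the framework, which is that of Alquier \cite{Alquier} with one model and a
bounded loss.

\subsection{General notations}

A \emph{problem} consists of a probability space $(\Theta,\pi)$, a jointly
measurable loss $\ell_\theta(z)\in[0,1]$, and independent observations
$Z_1,\dots,Z_N$. The statistician knows $\Theta$, $\pi$ and $\ell$, but not the
laws of the observations. These laws may differ from one another in our upper
bounds, and they are equal in our lower bounds. Estimators take values in
$\Theta$ and may be randomized. The symbols $\PP$ and $\EE$ include this
randomization.

\begin{dfn}
For $\theta,\theta'\in\Theta$, let
\begin{align*}
r(\theta)&=\frac1N\sum_{n=1}^N\ell_\theta(Z_n), & R(\theta)&=\EE\, r(\theta),\\
v(\theta,\theta')&=\frac1N\sum_{n=1}^N(\ell_\theta-\ell_{\theta'})^2(Z_n), &
V(\theta,\theta')&=\EE\, v(\theta,\theta').
\end{align*}
We suppose that $R$ has a minimizer $\ot$, and we write
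$\E(\theta)=R(\theta)-R(\ot)$.
\end{dfn}

\begin{dfn}[Margin assumption]
A \emph{modulus} is a nondecreasing function $w:[0,1]\to[0,1]$ such that $w(u)/u$
is nonincreasing and $w(1)=1$. In particular $w(u)\ge u$. A problem has modulus
$w$ if
$$V(\theta,\ot)\le w(\E(\theta))\qquad\text{for all }\theta\in\Theta.$$
\end{dfn}

The assumption of Mammen and Tsybakov \cite{MT} corresponds to
$w(u)=1\wedge(cu)^{1/\kappa}$ with $c,\kappa\ge1$, and $w\equiv1$ is no assumption
at all. General moduli are used by Massart and N\'ed\'elec \cite{MN}.

\begin{dfn}[Randomized empirical risk minimizers]
For $\beta\ge0$, the Gibbs posterior $\pi_{\exp(-\beta r)}$ is the probability
whose density with respect to $\pi$ is proportional to $e^{-\beta r}$. For
$q\in(0,1]$, let $\hat t$ be the smallest $t$ such that
$\pi_{\exp(-\beta r)}(r\le t)\ge q$, and let
$$\rho_{\beta,q}=\pi_{\exp(-\beta r)}\bigl(\,\cdot\mid r\le\hat t\,\bigr).$$
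\end{dfn}

This is the family of \cite[Section 3.3]{Alquier}, with $\beta=0$ allowed. It
offers two ways to concentrate the prior: \emph{tempering}, which gives the Gibbs
posterior $\rho_{\beta,1}$, and \emph{truncation}, which gives $\rho_{0,q}$.

\subsection{Prior mass conditions and the PAC-Bayesian approach}

Catoni \cite{Catoni} measures complexity through the dimension assumption
\begin{equation}\label{dim}
\sup_{\xi>0}\ \xi\,\pi_{\exp(-\xi R)}(\E)\le d .
\end{equation}
Under \eqref{dim} and the assumption of Mammen and Tsybakov,
\cite[Theorem 3.2]{Alquier} bounds the excess risk of a draw from
$\rho_{\beta,q}$, for a data-driven $\beta$ and at confidence $1-\varepsilon$, by
a multiple of
\begin{equation}\label{source}
\left(\frac{d+\log\frac1q+\log\frac{1+\log_2N}{\varepsilon}}{N}
\right)^{\frac{\kappa}{2\kappa-1}} .
\end{equation}
Accordingly, \cite[Remark 3.1]{Alquier} recommends $q=1$. Rates for Gibbs
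posteriors under prior mass conditions are also given by Gr\"unwald and Mehta
\cite{GM} and by Syring and Martin \cite{SM}. In density estimation, ratios of
prior masses of balls are used by Ghosal, Ghosh and van der Vaart \cite{GGV},
Birg\'e \cite{Birge15} and Baraud \cite{Baraud}. The last paper is the closest to
our upper bounds. It requires the logarithm of the doubling ratio of the prior to
grow at most linearly with the radius. All these conditions are sufficient ones,
and we shall be concerned with what is necessary.

Haussler, Kearns, Seung and Tishby \cite{HKST} and Langford and McAllester
\cite{LM} study finite classes through the number of hypotheses at each level of
risk. The first of these papers also shows that its bound is tight for learners
which may return any hypothesis consistent with the data. Our lower bounds
concern all estimators, and weighted classes on which plain empirical risk
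minimization may be useless.

Finally, Gr\"unwald and Langford \cite{GL} showed that Bayesian classification
can be inconsistent, and Zhu, Ohannessian and Srebro \cite{ZOS} computed the
worst limiting error of a PAC-Bayesian rule along its regularization path. There,
a suitable temperature restores consistency. In our examples none does.

\subsection{The profile of a prior}

Let $\DD=\{1,1/2,1/4,\dots\}$.

\begin{dfn}
A \emph{profile} is a nondecreasing function $F:\DD\to(0,1]$ with $F(1)=1$. We
denote by $\mathcal C(F,w)$ the class of problems with modulus $w$ such that
$\pi(\E\le u)=F(u)$ for all $u\in\DD$. Given $\varepsilon\in(0,1/8]$, we put
$$D(u)=\log\frac{F(u)}{F(u/2)},\qquad L(u)=D(u)+\log\frac1\varepsilon,\qquad
J(u)=\frac{Nu^2}{w(u)},$$
where $J$ is defined on all of $(0,1]$. For $\delta\in\DD$, we put
\begin{equation}\label{sizes}
n_*(\delta)=\max_{u\in\DD,\,u\ge\delta}\ \frac{w(u)}{u}\,\frac{L(u)}{u},
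\qquad
n_G(\delta)=\frac{w(\delta)}{\delta}\ \max_{u\in\DD,\,u\ge\delta}\frac{L(u)}{u}.
\end{equation}
\end{dfn}

The two quantities differ only in the place of the factor $w(u)/u$, and
\begin{equation}\label{compare}
n_*(\delta)\le n_G(\delta)\le\frac{w(\delta)}{\delta}\,n_*(\delta).
\end{equation}

\subsection{Main tools}

Since $\sqrt V$ is a pseudo-distance, the margin assumption gives
\begin{equation}\label{triangle}
V(\theta,\theta')\le4w(u)\qquad\text{whenever }\E(\theta)\vee\E(\theta')\le u\le1.
\end{equation}
We also need two elementary lemmas.

\begin{lemma}\label{bernstein}
Fix $\theta,\theta'$ and $\tau>0$, and write $v,V$ for
$v(\theta,\theta'),V(\theta,\theta')$. Each of the two inequalities
$$\pm\bigl[r(\theta)-r(\theta')-R(\theta)+R(\theta')\bigr]\le\sqrt{2V\tau}+\tau/3$$
fails with probability at most $e^{-N\tau}$. With probability at least
$1-4e^{-N\tau}$, both hold and $|\sqrt v-\sqrt V|\le2\sqrt\tau$.
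\end{lemma}

\begin{proof}
Let $X_n\le1$ be independent variables with $N^{-1}\sum\EE X_n^2\le V$. By
Bernstein's inequality \cite[Sections 2.7--2.8]{BLM}, their average exceeds its
mean by more than $\sqrt{2V\tau}+\tau/3$ with probability at most $e^{-N\tau}$.
Apply this to $\pm(\ell_\theta-\ell_{\theta'})(Z_n)$ and to
$\pm(\ell_\theta-\ell_{\theta'})^2(Z_n)$. The last two bounds give
$v\le(\sqrt V+\sqrt{\tau/2})^2$ and $(\sqrt V-\sqrt{\tau/2})^2\le v+5\tau/6$.
\end{proof}

\begin{lemma}\label{sum}
Let $\delta\in\DD$. Let $\varphi$ be nondecreasing on $(0,1]$, with
$2\varphi(u/2)\le\varphi(u)\le4\varphi(u/2)$. If $\varphi(u)\ge16L(u)$ for all
$u\in\DD$ with $u\ge\delta$, then every problem with profile $F$ satisfies
$$\frac1{F(\delta)}\int e^{-\varphi(\E\vee\delta)}\,d\pi\le\frac{\varepsilon}{10}.$$
\end{lemma}

\begin{proof}
The set $\{\E\le\delta\}$ contributes at most $\varepsilon^{16}$. For $u\in\DD$
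with $u\ge2\delta$, we have
$$\log\frac{F(u)}{F(\delta)}=\sum_{t\in\DD,\ \delta<t\le u}D(t)\le\frac{\varphi(u)}8 .$$
On $\{u/2<\E\le u\}$ we have $\varphi(\E)\ge\varphi(u)/4$, so this set contributes
at most $e^{-\varphi(u)/8}\le\varepsilon^{2u/\delta}$. The total is at most
$2\varepsilon^4\le\varepsilon/10$.
\end{proof}

\subsection{Main results of the paper}

Section \ref{optimal} shows that $n_*(\delta)$ is the sample size needed to reach
an excess risk of order $\delta$ on $\mathcal C(F,w)$. The lower bound holds
profile by profile. It is matched by truncation, and by an estimator that knows
neither $F$ nor $w$.

Section \ref{gibbs} shows that the corresponding sample size for Gibbs posteriors
is $n_G(\delta)$, and derives the example in which every temperature fails.

Section \ref{exact} deals with $w\equiv1$. There, truncation is asymptotically
minimax with the exact constant, and we compute the minimax constant under
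\eqref{dim}.

All the remaining proofs are in Section \ref{proofs}.

\section{The optimal sample size for a given profile}\label{optimal}

In this section and the next, $F$ is any profile, $w$ is any modulus and
$\varepsilon\in(0,1/8]$.

\subsection{A lower bound for all estimators}

\begin{thm}\label{lower}
Let $u\in\DD$ satisfy $D(u)\ge\log2$. There are $(\Theta,\pi,\ell)$ and finitely
many laws for an i.i.d.\ sample, all giving problems in $\mathcal C(F,w)$, with the
following property. If
$$N\le\frac{w(u)L(u)}{20\,u^2},$$
then every estimator $\tilde\theta$ satisfies
$\PP\bigl(\E(\tilde\theta)>u/2\bigr)>\varepsilon$ under one of these laws.
\end{thm}

So if $D\ge\log2$ at all scales $u\ge\delta$, more than $n_*(\delta)/20$
observations are needed to guarantee an excess risk at most $\delta/2$ at
confidence $1-\varepsilon$. For a general profile, the scales where $D(u)<\log2$
contribute at most the parametric term $2w(\delta)\delta^{-2}\log(1/\varepsilon)$
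to either quantity in \eqref{sizes}.

\subsection{Optimality of truncation}

\begin{dfn}
Let $\gamma=1/900$ and, for $\delta\in\DD$,
$$H(\delta)=\frac1{F(\delta)}\int e^{-\gamma J(\E\vee\delta)}\,d\pi .$$
\end{dfn}

Lemma \ref{sum}, applied to $\varphi=\gamma J$, shows that
\begin{equation}\label{Hsmall}
N\ge14400\,n_*(\delta)\quad\Longrightarrow\quad H(\delta)\le\varepsilon/10 .
\end{equation}

\begin{thm}\label{trunc}
Let $\delta\in\DD$, and draw $\tilde\theta$ from $\rho_{0,q}$ with $q=F(\delta)/2$.
For every problem in $\mathcal C(F,w)$,
$$\PP\bigl(\E(\tilde\theta)>2\delta\bigr)\le4H(\delta).$$
This is at most $\varepsilon$ when $N\ge14400\,n_*(\delta)$.
\end{thm}

No term $\log(1/q)$ appears here. The value of $q$ may be exponentially small in
$N$, a range in which \eqref{source} does not tend to zero.

\subsection{Adaptation to the profile and to the margin}

The value of $q$ in Theorem \ref{trunc} depends on $F$. To avoid this, think of
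the best of $k$ draws from $\pi$ as a substitute for $\rho_{0,1/k}$. We compare
draws in pairs, with a penalty that depends on their indices only through their
\emph{ratio}.

\begin{dfn}
Let $\theta_1,\theta_2,\dots$ be i.i.d.\ from $\pi$, independent of the sample. Put
$\lambda_{k,j}=|\log(k/j)|/N$ and
$$T(k,j)=r(\theta_k)-r(\theta_j)+\operatorname{sign}(k-j)
\Bigl[2\sqrt{v(\theta_k,\theta_j)\lambda_{k,j}}+7\lambda_{k,j}\Bigr].$$
Let $\hat k$ be the smallest minimizer of $S(k)=\sup_jT(k,j)$, and let
$\hat\theta=\theta_{\hat k}$.
\end{dfn}

The minimizer exists because $S(1)\le1$ and $S(k)\ge7N^{-1}\log k-1$. Moreover
$T(k,j)<0=T(k,k)$ when $7\log(j/k)>N$, so only finitely many draws are used. Their
number is exponential in $N$, and we make no computational claim.

Minimizing the supremum of an antisymmetric statistic is the principle of
$\rho$-estimation \cite{BBS}. Pairwise comparisons with an empirical variance come
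from \cite{Catoni,Alquier}. The index of a draw from the prior serves as a code in
\cite{HJMR}.

\begin{thm}\label{adapt}
For every problem in $\mathcal C(F,w)$ and every $\delta\in\DD$,
$$\PP\bigl(\E(\hat\theta)>3\delta\bigr)\le10H(\delta).$$
This is at most $\varepsilon$ when $N\ge14400\,n_*(\delta)$. The estimator
$\hat\theta$ depends on none of $F$, $w$, $\delta$, $\varepsilon$.
\end{thm}

\begin{rmk}[Dimension assumption]\label{rmkdim}
Assume \eqref{dim} with $d>0$, and take $\xi=4d/u$. By Markov's inequality,
$\pi_{\exp(-\xi R)}(\E\le u/2)\ge1/2$. Hence
$$F(u/2)\ge\tfrac12\pi(e^{-\xi\E})\ge\tfrac12e^{-4d}F(u),$$
that is, $D(u)\le4d+\log2$ at every scale. Theorem \ref{adapt} then gives the rate
$[(d+\log\frac1\varepsilon)/N]^{\kappa/(2\kappa-1)}$. The same rate $\delta$
persists if $D(u)$ grows like $d\,(u/\delta)^{2-1/\kappa}$ for $u\ge\delta$. By
Theorem \ref{lower}, this growth cannot be exceeded at any scale by more than a
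constant factor.
\end{rmk}

\section{Application: the limits of Gibbs posteriors}\label{gibbs}

\subsection{The sample size required by the best temperature}

The upper bound below follows from the usual localization argument
\cite{Catoni,Baraud}. We include it to show that our lower bound is sharp.

\begin{thm}\label{gibbsup}
Let $\delta\in\DD$, $N\ge1024\,n_G(\delta)$ and $\beta=N\delta/(16w(\delta))$. For
every problem in $\mathcal C(F,w)$, a draw $\tilde\theta$ from $\rho_{\beta,1}$
satisfies $\PP(\E(\tilde\theta)>2\delta)\le\varepsilon$.
\end{thm}

\begin{thm}\label{gibbslow}
Let $\delta\in\DD$ satisfy $\delta\le2^{-7}$ and $D(\delta)\ge\log2$. For every $N$
and every $\eta>0$, there is an i.i.d.\ problem in $\mathcal C(F,w)$ on which, with
probability at least $1-\eta$,
$$\rho_{\beta,q}\Bigl(\E\le\frac\delta2\Bigr)\le
\max\left\{e^{-21J(\delta)},\
\frac1q\exp\Bigl(\frac{32N\delta u}{w(\delta)}-D(u)\Bigr)\right\}$$
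simultaneously for all $\beta\ge0$, $q\in(0,1]$ and $u\in\DD$ with $u\ge2\delta$.
\end{thm}

\begin{cor}\label{gibbscor}
Let $\delta\in\DD$, suppose that $D\ge\log2$ at all scales $u\ge\delta$, and let
$N\le n_G(\delta)/2560$. For any data-driven choice $\hat\beta$, there is a problem
in $\mathcal C(F,w)$ on which a draw $\tilde\theta$ from $\rho_{\hat\beta,1}$
satisfies $\PP(\E(\tilde\theta)>\delta/2)>\varepsilon$.
\end{cor}

The reason is that one temperature has to serve all scales. To leave the level $u$,
the posterior needs $\beta\gtrsim D(u)/u$. To avoid fitting the noise at level
$\delta$, it needs $\beta\lesssim N\delta/w(\delta)$.

By \eqref{compare}, tempering is optimal up to a constant when $\kappa=1$. Letting
$D(1)$ grow shows that the factor $w(\delta)/\delta$ in \eqref{compare} cannot be
reduced. So tempering is optimal for all profiles only when $w(u)/u$ is bounded.

\subsection{Inconsistency at all temperatures}

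\begin{cor}\label{example}
Let $\kappa>1$ and $w(u)=u^{1/\kappa}$. There are $c_1,c_2>0$, depending only on
$\kappa$, and for each $N$ an i.i.d.\ problem with modulus $w$, such that:
\begin{enumerate}
\item for every $\varepsilon\in(0,1/8]$, with probability at least $1-\varepsilon$,
$$\E(\hat\theta)\le6\left(\frac{14400\log(2/\varepsilon)}{N}
\right)^{\frac{\kappa}{2\kappa-1}},$$
and the same holds for a draw from $\rho_{0,q}$ with a suitable $q$;
\item with probability at least $1-e^{-N}$,
$$\sup_{\beta\ge0}\ \sup_{q\ge e^{-c_2N}}\rho_{\beta,q}(\E\le c_1)\le e^{-c_2N}.$$
\end{enumerate}
\end{cor}

\begin{rmk}[Choice of $q$]
The second statement covers a temperature chosen with knowledge of both the sample
and its law. In particular, it covers the estimator of \cite[Theorem 3.2]{Alquier}
for the model $(\Theta,\pi)$ whenever $\log(1/q)=o(N)$. Thus $q=1$ minimizes the
bound \eqref{source}, but it can turn a fast rate into inconsistency. This does not
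contradict \eqref{source}: here $D(1)$ is of order $N$, so by Remark \ref{rmkdim}
$d$ is at least of that order.
\end{rmk}

\begin{rmk}[Statistical mechanics]
The measures $\rho_{\beta,1}$ and $\rho_{0,q}$ are the canonical and microcanonical
ensembles for the energy $r$. When the entropy is not concave, the canonical
ensemble is known to skip some energy levels \cite{EHT}. In Corollary
\ref{example}, the good parameters lie at levels that are skipped.
\end{rmk}

\section{Exact constants without margin assumption}\label{exact}

\subsection{The exact threshold for a given law of the risk}

Let $\kl(x,y)$ be the Kullback--Leibler divergence between the Bernoulli laws with
means $x$ and $y$. Fix an integer $p$. Consider levels $x_1<\dots<x_p$ in a fixed
compact subset of $(0,1)$, and positive masses $m_1,\dots,m_p$ with sum $1$. Both may
depend on $N$. We assume that, for all $i<j$, $N(x_j-x_i)^2\to\infty$ and
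$$\Lambda_{i,j}=\lim_{N\to\infty}\frac{\log(m_j/m_i)}{N\kl(x_i,x_j)}$$
exists in $[-\infty,+\infty]$ and differs from $1$.

\begin{dfn}
We put
$$j(i)=\max\bigl(\{i\}\cup\{j>i:\ \Lambda_{i,j}>1\}\bigr),\qquad j_*=\min_i j(i).$$
\end{dfn}

Thus $j(i)$ is the highest level in which level $i$ can be hidden.

\begin{thm}\label{threshold}
Consider the problems such that $\pi(R=x_j)=m_j$ for all $j$.
\begin{enumerate}
\item Choose $i$ with $j(i)=j_*$, and draw $\tilde\theta$ from $\rho_{0,m_i/2}$. Then
$\PP(R(\tilde\theta)\le x_{j_*})\to1$, uniformly over these problems.
\item For $N$ large, there are $(\Theta,\pi,\ell)$ with $\Theta$ finite and
$\ell\in\{0,1\}$, and a finite family of i.i.d.\ laws giving such problems with
$\min R=x_1$, for which
$$\sup_{\tilde\theta}\ \min_{\PP}\ \PP\bigl(R(\tilde\theta)<x_{j_*}\bigr)\to0 .$$
The supremum is over all estimators and the minimum is over the family.
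\end{enumerate}
\end{thm}

\subsection{The minimax constant under the dimension assumption}

\begin{dfn}
We put
$$K=\min_{0<\alpha<1}\frac{\sqrt{\log(1/\alpha)}}{1-\alpha}=1.566\ldots,$$
and we denote by $\alpha_0=0.284\ldots$ the minimizer.
\end{dfn}

\begin{thm}\label{constant}
Let $d\to\infty$ and $d/N\to0$, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item Draw $\tilde\theta$ from $\rho_{\beta,1}$ with
$\beta=\sqrt{8Nd\log(1/\alpha_0)}$. Uniformly over the problems satisfying
\eqref{dim},
$$\PP\Bigl(\E(\tilde\theta)\le(1+\eta)K\sqrt{d/(2N)}\Bigr)\to1 .$$
\item For $N$ large, there are $(\Theta,\pi,\ell)$ and a finite family of i.i.d.\
laws, all satisfying \eqref{dim}, for which
$$\sup_{\tilde\theta}\ \min_{\PP}\
\PP\Bigl(\E(\tilde\theta)\le(1-\eta)K\sqrt{d/(2N)}\Bigr)\to0 .$$
\end{enumerate}
\end{thm}

The first part is Catoni's localization argument \cite{Catoni} with optimized
parameters. The second part shows that, if only \eqref{dim} is assumed, no estimator
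improves on it, even in the leading constant $K/\sqrt2=1.108\ldots$

\section{Conclusion}

Under the dimension assumption alone, localized Gibbs posteriors are asymptotically
minimax with the exact constant. But this assumption is much stronger than necessary.
The right condition compares $D(u)$ with $Nu^2/w(u)$ at each scale. Under that
condition truncation remains optimal, whereas tempering can fail completely as soon as
$\kappa>1$.

Our lower bounds are worst-case statements among the problems that share a profile. They
do not exclude faster rates for a particular loss with more structure. We have not
treated selection among several models, nor exact constants under a nontrivial margin
assumption.

\section{Proofs}\label{proofs}

In the two constructions with a prescribed profile, we write
$$a_t=\frac{9t}{16},\qquad \mu_t=F(t)-F(t/2)\qquad(t\in\DD),$$
with $a_0=0$ and $\mu_0=\inf F$. Note that $a_t\in(t/2,t]$ for $t\in\DD$, and that
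$w(xu)\ge xw(u)$ for $x\in[0,1]$. In the upper bounds, we write $G=F(\delta)$ and
$\pi_\delta=\pi(\,\cdot\mid\E\le\delta)$.

\subsection{Proof of Theorem \ref{lower}}

We hide the whole set $\{\E\le u/2\}$ among copies of itself. Put
$$M=\Bigl\lfloor\frac{F(u)}{F(u/2)}\Bigr\rfloor\ge2,\qquad s=\frac23\sqrt{w(u)},
\qquad h=\frac{a_u}{s}=\frac{27u}{32\sqrt{w(u)}}\le\frac{27}{32}.$$
The observations take values in $\{0,1\}^M$. There are two kinds of parameters.
\begin{itemize}
\item The pairs $(k,t)$, with $1\le k\le M$, $t\in\DD\cup\{0\}$ and $t\le u/2$. They
have mass $\mu_t$ and loss $\ell_{(k,t)}(z)=sz_k+a_t$.
\item The points $t\in\DD$ with $t\ge u$. They have the constant loss $s(1-h)/2+a_t$.
Their mass is $\mu_t$ if $t>u$, and $F(u)-MF(u/2)$ if $t=u$.
\end{itemize}
The masses sum to $1$ and the losses lie in $[0,1]$. Under the law $P^m$, for
$1\le m\le M$, the coordinates of $z$ are independent. The coordinate $z_m$ has mean
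$(1-h)/2$, and the others have mean $(1+h)/2$.

\emph{Profile.} Under $P^m$ we have $\ot=(m,0)$, $\E(m,t)=a_t$ and $\E(t)=a_t$. For
$k\ne m$,
$$\E(k,t)=a_u+a_t\in\Bigl[\frac{9u}{16},\frac{27u}{32}\Bigr]\subset(u/2,u].$$
The set $\{u/2<\E\le u\}$ therefore has mass
$(M-1)F(u/2)+F(u)-MF(u/2)=\mu_u$. Every other dyadic shell has the required mass by
construction, so the profile is $F$.

\emph{Margin.} For $\theta=(m,t)$ we have $V(\theta,\ot)=a_t^2\le w(a_t)$. For
$\theta=t\ge u$,
$$V(\theta,\ot)\le\frac{s^2}4+a_t^2\le\Bigl(\frac19+\frac{81}{256}\Bigr)w(t)
\le\frac9{16}w(t)\le w(a_t).$$
For $\theta=(k,t)$ with $k\ne m$, write $\E(\theta)=xu$ with $x\in[9/16,27/32]$. Since
$u^2\le w(u)$,
$$V(\theta,\ot)=\frac{s^2-a_u^2}{2}+x^2u^2
\le\Bigl(\frac29+x^2-\frac{81}{512}\Bigr)w(u)\le xw(u)\le w(xu).$$
Here we used $x-x^2\ge135/1024>2/9-81/512$.

\emph{Information.} By convexity, $\log\frac{1+h}{1-h}\le3h$ on $[0,27/32]$. The
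Kullback--Leibler divergence between any two of the laws of the sample is therefore
$$2Nh\log\frac{1+h}{1-h}\le6Nh^2\le5J(u).$$
We conclude by a standard argument of Fano type. Let $A_k$ be the event that
$\tilde\theta$ is a pair with first coordinate $k$. Under $P^m$, the event
$\{\E(\tilde\theta)\le u/2\}$ is $A_m$. Suppose that it has probability at least
$1-\varepsilon$ for every $m$. Then, for some $m\ne1$, $A_m$ has probability at most
$\varepsilon/(M-1)$ under $P^1$. Use the data processing inequality, the bound
$\kl(x,y)\ge x\log(1/y)-\log2$, and $e^{D(u)}\le3(M-1)$. They give
$$5J(u)\ge(1-\varepsilon)\log\frac{M-1}{\varepsilon}-\log2
\ge\frac78\bigl(L(u)-\log3\bigr)-\log2>\frac{L(u)}4,$$
because $L(u)\ge\log16$. This contradicts $J(u)\le L(u)/20$. \qed

\subsection{Proof of Theorem \ref{trunc}}

By definition, $\pi(r<\hat t\,)\le q=G/2$. So $r(\theta)\le\hat t$ implies
$\pi_\delta\{\theta':r(\theta')\ge r(\theta)\}\ge1/2$. By Markov's inequality,
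$$\PP\bigl(r(\theta)\le\hat t\,\bigr)\le
2\int\PP\bigl(r(\theta)\le r(\theta')\bigr)\,\pi_\delta(d\theta').$$
Let $u=\E(\theta)>2\delta$ and $\E(\theta')\le\delta$, so that
$R(\theta)-R(\theta')\ge u/2$. Take $\tau=\gamma u^2/w(u)\le\gamma u$. By
\eqref{triangle},
$$\sqrt{2V(\theta,\theta')\tau}+\tau/3\le\bigl(\sqrt{8\gamma}+\gamma/3\bigr)u<u/2 .$$
Lemma \ref{bernstein} gives $\PP(r(\theta)\le r(\theta'))\le e^{-\gamma J(u)}$. The
density of $\rho_{0,q}$ with respect to $\pi$ is at most
$(2/G)\mathds 1\{r\le\hat t\}$. Integrating over $\{\E>2\delta\}$ gives the bound
$4H(\delta)$, and \eqref{Hsmall} gives the last claim. \qed

\subsection{Proof of Theorem \ref{adapt}}

Let $k_*$ be the first index with $\E(\theta_{k_*})\le\delta$. It is geometric with
mean $1/G$. Put
$$b(\theta)=\gamma J(\E(\theta)\vee\delta),\qquad b_j=b(\theta_j),\qquad
u_j=\E(\theta_j)\vee\delta .$$

\emph{Step 1: with probability at least $1-2H(\delta)$, every $j<k_*$ satisfies
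$\log(k_*/j)\le b_j$.}

Condition on $\theta_j=\theta$. The event $k_*>je^{b(\theta)}$ requires all the other
draws of index at most $\lfloor je^{b(\theta)}\rfloor$ to fall outside
$\{\E\le\delta\}$. Its conditional probability is thus at most
$$(1-G)^{\lfloor je^{b(\theta)}\rfloor-1}
=\PP\bigl(k_*\ge\lfloor je^{b(\theta)}\rfloor\bigr)
\le\PP\bigl(2e^{-b(\theta)}k_*\ge j\bigr).$$
The sum over $j\ge1$ is at most $2e^{-b(\theta)}/G$. It remains to integrate in
$\theta$.

\emph{Step 2: with probability at least $1-8H(\delta)$, the conclusions of Lemma
\ref{bernstein} hold for all the pairs $(\theta_j,\theta_{k_*})$, $j\ne k_*$, with}
$$N\tau_j=b_j+2\max\{0,\log(j/k_*)\}.$$

Conditioning on the draws bounds the probability of failure by
$4\EE\sum_{j\ne k_*}e^{-N\tau_j}$. For the indices before $k_*$,
$$\EE\sum_{j<k_*}e^{-b_j}=\sum_{j\ge1}(1-G)^{j-1}\int_{\E>\delta}e^{-b}\,d\pi
\le H(\delta).$$
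Given $k_*$, the later draws are i.i.d.\ from $\pi$, and
$\sum_{j>k_*}(k_*/j)^2\le k_*$. Hence
$$\EE\sum_{j>k_*}e^{-b_j}(k_*/j)^2\le\EE(k_*)\int e^{-b}\,d\pi=H(\delta).$$

\emph{Step 3: on these two events, for every $j$,}
\begin{equation}\label{key}
T(j,k_*)\ge\E(\theta_j)-\delta-u_j/4 .
\end{equation}

This is clear for $j=k_*$. Otherwise, write $v,V,\lambda,\tau$ for the quantities
attached to the pair $(j,k_*)$. Put $a=b_j/N$ and
$\Delta=R(\theta_j)-R(\theta_{k_*})\ge\E(\theta_j)-\delta$. By \eqref{triangle},
$$a\le u_j/900,\qquad\sqrt{Va}\le u_j/15 .$$
If $j>k_*$, then $\tau=a+2\lambda$. Using $\sqrt V\le\sqrt v+2\sqrt\tau$ and
$\lambda\le\tau/2$, we get
\begin{align*}
\sqrt{2V\tau}+\frac\tau3
&\le\sqrt{2Va}+2\sqrt{v\lambda}+4\sqrt{\tau\lambda}+\frac\tau3\\
&\le\sqrt{2Va}+\frac72a+\bigl[2\sqrt{v\lambda}+7\lambda\bigr].
\end{align*}
The bracket is the penalty added in $T(j,k_*)$. So
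$T(j,k_*)\ge\Delta-\sqrt{2Va}-7a/2$.

If $j<k_*$, the penalty is subtracted, but Step 1 gives $\lambda\le a=\tau$. Using
$\sqrt v\le\sqrt V+2\sqrt a$, we get
$$T(j,k_*)\ge\Delta-\sqrt{2Va}-\frac a3-2\sqrt{Va}-4a-7a .$$
In both cases $T(j,k_*)\ge\Delta-\frac72\sqrt{Va}-12a$. Since
$\frac7{30}+\frac{12}{900}<\frac14$, this proves \eqref{key}.

\emph{Step 4.} As $T$ is antisymmetric, \eqref{key} gives $S(k_*)\le5\delta/4$. If
$\E(\hat\theta)>\delta$, then \eqref{key} with $j=\hat k$ gives
$$\tfrac34\E(\hat\theta)-\delta\le T(\hat k,k_*)\le S(\hat k)\le S(k_*)
\le\tfrac54\delta .$$
Thus $\E(\hat\theta)\le3\delta$. The bound by $\varepsilon$ follows from
\eqref{Hsmall}. \qed

\subsection{Proof of Theorem \ref{gibbsup}}

By Jensen's inequality,
$$\frac1{\pi(e^{-\beta r})}\le\frac1{G\,\pi_\delta(e^{-\beta r})}
\le\frac{\pi_\delta(e^{\beta r})}{G}.$$
Let $u=\E(\theta)>2\delta$ and $\E(\theta')\le\delta$. We have $\beta\le N$ and
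$\beta w(u)/N\le u/16$. The inequality $e^x\le1+x+x^2$ for $x\le1$ and
\eqref{triangle} give
$$\EE\,e^{-\beta[r(\theta)-r(\theta')]}
\le\exp\Bigl(-\frac{\beta u}2+\frac{4\beta^2w(u)}N\Bigr)\le e^{-\beta u/4}.$$
So $\PP(\E(\tilde\theta)>2\delta)\le G^{-1}\int_{\E>2\delta}e^{-\beta\E/4}\,d\pi$. We
conclude by Lemma \ref{sum} with $\varphi(u)=\beta u/4$, whose hypothesis is exactly
$N\ge1024\,n_G(\delta)$. \qed

\subsection{Proof of Theorem \ref{gibbslow} and of its corollaries}

\begin{proof}[Proof of Theorem \ref{gibbslow}]
Let $s=\sqrt{w(\delta)}/5$, and let $B\ge N^2/\eta$ be an integer. The observations
$Z_n=(X_n,\sigma_n)$ are uniform on $\{1,\dots,B\}\times\{-1,1\}$. Again there are two
kinds of parameters.
\begin{itemize}
\item The points $t\in\DD\cup\{0\}$ with $t\ne\delta$. They have mass $\mu_t$ and the
constant loss $s+a_t$.
\item The vectors $\omega\in\{-1,1\}^B$. They share the mass $\mu_\delta$ equally, and
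$\ell_\omega(x,\sigma)=s+a_\delta+s\sigma\omega_x$.
\end{itemize}
The losses lie in $[0,1]$. We have $\ot=0$, $\E(t)=a_t$ and $\E(\omega)=a_\delta$, so
the profile is $F$. The modulus is $w$, since $V(t,\ot)=a_t^2$ and
$$V(\omega,\ot)=s^2+a_\delta^2\le\Bigl(\frac1{25}+\frac{81}{256}\Bigr)w(\delta)
\le w(a_\delta).$$

With probability at least $1-\eta$ the $X_n$ are distinct, and we work on this event.
Call $\int_Ae^{-\beta(r-s)}d\pi$ the \emph{weight} of a set $A$. On $\{\E\le\delta/2\}$
we have $r\ge s$, so this set has weight at most $F(\delta/2)\le\mu_\delta$. Put
$$\beta_0=\frac{4Na_\delta}{s^2}=\frac{225N\delta}{4w(\delta)}.$$

\emph{Case 1: $\beta\le\beta_0$.} The point $u$ has weight $\mu_ue^{-\beta a_u}$, and
$F(\delta/2)\le F(u/2)$. Hence
$$\rho_{\beta,1}(\E\le\delta/2)\le\frac{F(u/2)}{F(u/2)+\mu_ue^{-\beta a_u}}
\le e^{\beta_0a_u-D(u)}.$$
Now $\beta_0a_u\le32N\delta u/w(\delta)$ and $\rho_{\beta,q}\le\rho_{\beta,1}/q$. This
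gives the second term of the maximum.

\emph{Case 2: $\beta>\beta_0$.} Since the $X_n$ are distinct, the vectors $\omega$ have
total weight
$$W=\mu_\delta\,e^{-\beta a_\delta}\cosh(\beta s/N)^N .$$
Let $y_0=\beta_0s/N=4a_\delta/s$. Then $y_0\le\frac{45}4\sqrt\delta\le1$, so
$$\log\cosh y_0\ge\frac{y_0^2}2-\frac{y_0^4}{12}\ge\frac{5y_0^2}{12}.$$
By convexity, $\log\cosh y\ge5yy_0/12$ for $y\ge y_0$. Therefore
$$W\ge\mu_\delta e^{2\beta a_\delta/3}\ge\mu_\delta e^{21J(\delta)}.$$
If $\hat t<s$, then $\rho_{\beta,q}(\E\le\delta/2)=0$. If $\hat t\ge s$, the vectors
removed by the truncation have $r>s$, so their total weight is at most $\mu_\delta$.
The vectors that remain have weight at least $\mu_\delta(e^{21J(\delta)}-1)$. Hence
$\rho_{\beta,q}(\E\le\delta/2)\le e^{-21J(\delta)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gibbscor}]
If $N\le n_*(\delta)/20$, apply Theorem \ref{lower}. Otherwise
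$n_G(\delta)>128\,n_*(\delta)$, and \eqref{compare} gives $\delta<2^{-7}$. Also
$J(\delta)>L(\delta)/20$, so $e^{-21J(\delta)}\le1/16$.

Let $u$ attain the maximum defining $n_G(\delta)$. Since
$w(\delta)L(\delta)/\delta^2\le n_*(\delta)$, we have $L(u)/u>128L(\delta)/\delta$.
This forces $u\ge2\delta$ and $D(u)\ge\frac{127}{128}L(u)$. The assumption on $N$ gives
$32N\delta u/w(\delta)\le L(u)/80$. So for $q=1$ the second term in Theorem
\ref{gibbslow} is at most $e^{-L(u)/2}\le1/4$. With $\eta=1/2$, the probability of
failure is at least $3/8>\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{example}]
Let $c_0=1/28800$, and let $F(u)=2ue^{-c_0N}$ for $u\le1/2$. Then $D(1)=c_0N$, and
$D(u)=\log2$ for $u\le1/2$. Fix $\delta_0\in\DD$ with $\delta_0\le2^{-7}$ and
$32\delta_0^{1-1/\kappa}\le c_0/3$. Take the problem given by Theorem \ref{gibbslow}
for $\delta_0$ and $\eta=e^{-N}$. The choice $u=1$ proves the second statement, with
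$$c_1=\delta_0/2,\qquad c_2=\min\bigl\{c_0/3,\ 21\delta_0^{2-1/\kappa}\bigr\}.$$

For the first statement, let $y=(14400\log(2/\varepsilon)/N)^{\kappa/(2\kappa-1)}$. We
may assume $y\le1/6$, and then $\log(1/\varepsilon)\le c_0N$. Let $\delta\in\DD$ satisfy
$y\le\delta<2y$. Then
$$n_*(\delta)\le\max\bigl\{2c_0N,\ \delta^{1/\kappa-2}\log(2/\varepsilon)\bigr\}
\le N/14400,$$
so Theorems \ref{trunc} and \ref{adapt} apply.
\end{proof}

\subsection{Proof of Theorem \ref{threshold}}

Below, $C$ denotes constants that depend only on the compact set containing the levels.
For $i<j$, Pinsker's inequality gives $N\kl(x_i,x_j)\ge2N(x_j-x_i)^2\to\infty$.

\emph{Upper bound.} Fix $A>0$, and let $y=x_i+A/\sqrt N$. By Hoeffding's and Markov's
inequalities, with probability at least $1-2e^{-2A^2}$, at least half of the mass of
$\{R=x_i\}$ satisfies $r\le y$. On this event $\hat t\le y$.

Let $j>j_*=j(i)$, so that $\Lambda_{i,j}<1$. For $N$ large we have $y<x_j$. If
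$R(\theta)=x_j$, Hoeffding's bound \cite[Theorem 1]{Hoeffding} for independent variables
in $[0,1]$ gives $\PP(r(\theta)\le y)\le e^{-N\kl(y,x_j)}$. Moreover,
$$|\kl(y,x_j)-\kl(x_i,x_j)|\le C(x_j-x_i)A/\sqrt N=o\bigl(\kl(x_i,x_j)\bigr).$$
Consequently
$$\PP\bigl(R(\tilde\theta)>x_{j_*}\bigr)\le2e^{-2A^2}
+2\sum_{j>j_*}\frac{m_j}{m_i}\,e^{-(1-o(1))N\kl(x_i,x_j)}.$$
The sum tends to $0$. It remains to let $A\to\infty$.

\emph{Lower bound.} For each $i<j_*$ we have $j(i)\ge j_*>i$, and hence
$\Lambda_{i,j(i)}>1$. Create a block of
$$M_i=\Bigl\lfloor\frac{m_{j(i)}}{p\,m_i}\Bigr\rfloor\longrightarrow\infty$$
points, each of mass $m_i$. One point of the block has risk $x_i$, and the others have
risk $x_{j(i)}$. For each $j\ge j_*$, the blocks use a mass less than $m_j$ at level
$x_j$. We add one point of risk $x_j$ that carries the rest. An observation is the vector
of the losses of all the points, and these losses are independent Bernoulli variables.
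The family of laws is indexed by the positions of the special points.

Draw these positions independently and uniformly. To achieve $R<x_{j_*}$, an estimator has
to return a special point. As $p$ is fixed, it is enough to show that, for each block $i$,
the probability of returning its special point tends to $0$ uniformly over estimators. The
data outside this block are independent of the block and of its special position, so we
treat them as part of the randomization.

Let $\PP_k$ be the law under which the special point is $k$. Let $\mathds Q$ be the law
under which every point of the block has risk $x_{j(i)}$. Put $I=N\kl(x_i,x_{j(i)})$, and
fix $\zeta\in(1,\Lambda_{i,j(i)})$. Splitting according to the size of the likelihood
ratio gives
$$\frac1{M_i}\sum_k\PP_k(\tilde\theta=k)\le
\PP_1\Bigl(\log\frac{d\PP_1}{d\mathds Q}>\zeta I\Bigr)
+\frac{e^{\zeta I}}{M_i}\sum_k\mathds Q(\tilde\theta=k).$$
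Under $\PP_1$, the log-likelihood ratio has mean $I$ and variance at most
$CN(x_{j(i)}-x_i)^2\le CI$. The first term therefore tends to $0$, by Chebyshev's
inequality. The second is at most $e^{\zeta I}/M_i$, which tends to $0$ by the choice of
$\zeta$. \qed

\subsection{Proof of Theorem \ref{constant}}

\emph{Upper bound.} Put $\Psi(\xi)=\pi(e^{-\xi\E})$ and $g=d\log(1/\alpha_0)$, so that
$\beta^2/(8N)=g$. Assumption \eqref{dim} says that $-(\log\Psi)'(\xi)\le d/\xi$. Hence
$\Psi(\alpha_0\beta)\le e^{g}\Psi(\beta)$.

Let $A>0$. By Jensen's and Hoeffding's inequalities, with probability at least $1-e^{-A}$,
$$\pi\bigl(e^{-\beta[r-R(\ot)]}\bigr)
\ge\Psi(\beta)\exp\bigl(-\beta\,\pi_{\exp(-\beta R)}(r-R)\bigr)
\ge\Psi(\beta)e^{-2\sqrt{Ag}} .$$
For $y>0$, Hoeffding's lemma gives
$$\EE\int_{\E>y}e^{-\beta[r-R(\ot)]}\,d\pi\le e^{g}\int_{\E>y}e^{-\beta\E}\,d\pi
\le e^{g-(1-\alpha_0)\beta y}\,\Psi(\alpha_0\beta).$$
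For $y=(1+\eta)K\sqrt{d/(2N)}$, we have $(1-\alpha_0)\beta y=2(1+\eta)g$. Taking
$A=\eta^2g/4$, we obtain
$$\PP\bigl(\E(\tilde\theta)>y\bigr)\le e^{-A}+e^{2\sqrt{Ag}-2\eta g}
=e^{-\eta^2g/4}+e^{-\eta g}\to0 .$$

\emph{Lower bound.} Fix $K'<K$ and an integer $p$ such that $K'(1-1/p)>(1-\eta)K$. For
$1\le j\le p$, let
$$x_j=\frac12+\frac{jK'}p\sqrt{\frac d{2N}},\qquad m_j\propto j^{\,d-1}.$$
Since $d/N\to0$, we have $\kl(x_i,x_j)\sim2(x_j-x_i)^2$. So, for all $i<j$,
$$\Lambda_{i,j}=\frac{p^2\log(j/i)}{K'^2(j-i)^2}
\ge\frac{\log(j/i)}{K'^2(1-i/j)^2}\ge\frac{K^2}{K'^2}>1 .$$
Thus $j_*=p$. Since $x_p-x_1>(1-\eta)K\sqrt{d/(2N)}$, Theorem \ref{threshold} gives the
result, provided that its problems satisfy \eqref{dim}.

After rescaling $\xi$, assumption \eqref{dim} reads $b\,\EE(Y-1)\le d$ for all $b>0$, where
$\PP(Y=j)\propto j^{\,d-1}e^{-bj}$ on $\{1,\dots,p\}$. Let $\Gamma$ have the gamma law with
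shape $d\ge1$ and rate $b$. For $j\ge1$,
$$\PP(\lceil\Gamma\rceil=j)\propto j^{\,d-1}e^{-bj}
\int_0^1\Bigl(1-\frac xj\Bigr)^{d-1}e^{bx}\,dx .$$
The integral is nondecreasing in $j$. So $\lceil\Gamma\rceil$ dominates $Y$ in the
likelihood ratio order, and $\EE Y\le\EE\lceil\Gamma\rceil\le d/b+1$, as required. \qed

\end{document}
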